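\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\GE}{\mathcal{G}^{\mathrm E}_N}
\newcommand{\GL}{\mathcal{G}^{\mathrm L}_N}
\newcommand{\cL}{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{1.5ex plus 0.5ex minus 0.2ex}{-1em}{\normalfont\normalsize\bfseries}}
\makeatother

\title[Chaos under Detailed Balance]{Chaos under Detailed Balance: A Long-Time Separation of the Eulerian and Lagrangian Adjoints}
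\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The gradient of a Fokker--Planck constrained objective can be computed from an Eulerian adjoint PDE or from a Lagrangian adjoint along stochastic trajectories. Over long horizons the latter is governed by the top Lyapunov exponent. For the Langevin equation $dX=-\nabla V(X)\,dt+\sqrt2\,dW$ this exponent is negative in dimension one and for uniformly convex $V$, which raises the question whether detailed balance always prevents chaos. We show that it does not, in any dimension $d\ge2$. Every smooth potential with finite Gibbs mass and bounded second and third derivatives can be modified inside an arbitrarily small ball so that the exponent exceeds any given $\Lambda$ and synchronization by noise fails. The modification is bounded by a universal constant for $d=2$, and is arbitrarily small in the uniform norm for $d\ge3$. As an application, consider a linear objective and $N$ particles started from the unperturbed Gibbs measure, assumed to satisfy a Poincar\'e inequality. The Eulerian gradient then has error $\mathcal O(N^{-1/2})$ uniformly in the horizon $T$, while the Lagrangian error exceeds $e^{\Lambda T}N^{-1/2}$ with probability tending to one as $N,T\to\infty$.
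\end{abstract}

\maketitle

\begin{quote}
\noindent{\small{\bf Keywords:} Fokker--Planck equation, pathwise adjoint, Langevin dynamics, Lyapunov exponent, synchronization by noise, Monte Carlo gradient}
\end{quote}

\section{Introduction}

Optimizing a functional $\mathcal J(\rho_T)$ over the drift $a$ in the Fokker--Planck equation
\[
\partial_t\rho_t+\nabla\cdot(a\rho_t)=\Delta\rho_t,\qquad x\in\R^d,\quad t\in(0,T],
\]
requires an adjoint variable, and two are available. Take $\mathcal J(\rho_T)=\int\psi\d\rho_T$. The Eulerian adjoint solves
\begin{equation}\label{eq:mu}
\partial_t\mu_t+a\cdot\nabla\mu_t+\Delta\mu_t=0,\qquad \mu_T=\psi .
\end{equation}
The Lagrangian adjoint, which is what backpropagation through a simulation computes, solves
\begin{equation}\label{eq:Y}
dX_t=a(X_t)\d t+\sqrt2\,dW_t,\qquad \dot Y_t=-\nabla a(X_t)^\top Y_t,\qquad Y_T=\nabla\psi(X_T).
\end{equation}
Hellmuth, Li and Yang \cite{HLY} connect them through the identity $\E(Y_t\mid X_t)=\nabla\mu_t(X_t)$. They approximate the gradient $\G=\int_0^T\rho_t\nabla\mu_t\d t$, tested against a vector field $\phi$, using $N$ independent trajectories:
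\begin{equation}\label{eq:estimators}
\langle\GE,\phi\rangle=\frac1N\sum_{i=1}^N\int_0^T(\nabla\mu_t\cdot\phi)(X_{i,t})\d t,\qquad
\langle\GL,\phi\rangle=\frac1N\sum_{i=1}^N\int_0^TY_{i,t}\cdot\phi(X_{i,t})\d t .
\end{equation}
At fixed $T$ they obtain the same rate in $N$ for both.

Linear response and the calibration of equilibrium models require large $T$. There the Lagrangian bound of \cite{HLY} carries the Gronwall factor $e^{T\|\nabla a\|_\infty}$. Exponential growth is expected when the drift stirs the particles. The situation is less clear for a gradient drift $a=-\nabla V$, that is, for the Langevin equation and its linearization
\begin{equation}\label{eq:langevin}
dX_t=-\nabla V(X_t)\d t+\sqrt2\,dW_t,\qquad \dot J_t=-\nabla^2V(X_t)J_t,\quad J_0=I .
\end{equation}
The process $X$ satisfies detailed balance with respect to the Gibbs probability measure $\pi\propto e^{-V}dx$, and the noise acts on it by rigid translations. At equilibrium, \eqref{eq:Y} read backward in time is the linearization in \eqref{eq:langevin}. The growth of the Lagrangian adjoint is therefore governed by the top Lyapunov exponent
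\[
\lambda(V)=\lim_{t\to\infty}\frac1t\log\|J_t\| ,
\]
which exists and is deterministic when $X_0\sim\pi$ and $\nabla^2V$ is bounded. Volumes contract, since the sum of all the exponents is $-\int\Delta V\d\pi=-\int|\nabla V|^2\d\pi<0$. In particular $\lambda(V)<0$ when $d=1$. We ask whether lengths must contract as well:

\medskip
\begin{center}
\emph{Does detailed balance keep the Lagrangian adjoint stable over long times?}
\end{center}
\medskip

The answer is no as soon as $d\ge2$. Below, $V_0$ is any smooth potential with finite Gibbs mass and bounded second and third derivatives, for instance $|x|^2/2$.

\begin{itemize}
\item \textbf{Chaos in the plane.} Let $d=2$. For every ball $D$ and every $\Lambda>0$ there is a smooth $V$, equal to $V_0$ outside $D$, with
\[
\lambda(V)>\Lambda\qquad\text{and}\qquad \|V-V_0\|_\infty<M_2 ,
\]
where $M_2$ is a universal constant. Distinct trajectories driven by the same noise almost surely fail to synchronize. The statement is in Section~\ref{sec:chaos} and the construction in Section~\ref{sec:plane}.

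\item \textbf{Chaos from small perturbations.} For $d\ge3$ the same holds with $\|V-V_0\|_\infty$ arbitrarily small. The construction is in Section~\ref{sec:high}.

\item \textbf{Separation of the two gradients.} Suppose that $\rho_0$ is the Gibbs measure of $V_0$ and satisfies a Poincar\'e inequality. For a suitable $V$ as above, every nonconstant $\psi\in C_b^\infty$ and every nonzero $\phi\in C^1_c$,
\[
\sup_{T>0}\E|\langle\GE-\G,\phi\rangle|\le\frac{C}{\sqrt N},\qquad
\P\Big(|\langle\GL-\G,\phi\rangle|\le\frac{e^{\Lambda T}}{\sqrt N}\Big)\le C'\Big(\frac1{\sqrt N}+e^{-T}\Big),
\]
with $C$ independent of $\Lambda$. This is proved in Section~\ref{sec:gradients}.
\end{itemize}

The last estimate concerns typical runs of the algorithm, so the failure is not caused by rare trajectories. It is also hard to detect macroscopically: for small $D$ we show that the Eulerian adjoints of $V$ and $V_0$ are close, uniformly in $T$ and $\Lambda$.

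\paragraph{Relation to existing work.}
Additive noise is known to synchronize gradient systems in many situations, from the scalar double well \cite{CF} to small noise in higher dimensions \cite{Tearne}. Flandoli, Gess and Scheutzow \cite{FGS} prove weak synchronization for gradient systems under a local stability hypothesis that follows from a negative top exponent, and they verify it for several classes of potentials and noise intensities. To our knowledge, it was not known in any dimension whether \eqref{eq:langevin} can have $\lambda(V)>0$ for a smooth confining $V$. Positive exponents with additive noise have been proved for nongradient drifts \cite{BBP,CE}, and for a double well when the noise is degenerate \cite{Vor}.

The closest results concern reflected Brownian motion, which formally corresponds to a potential with values $0$ and $+\infty$. Burdzy, Chen and Pal \cite{BCP} show that the distance between two particles driven by the same noise does not tend to zero outside a small ball in a three-dimensional torus. For bounded smooth planar domains, Burdzy, Chen and Jones \cite{BCJ} give a formula for the exponent and prove contraction when there is at most one hole. They ask whether the opposite sign can occur, and they find that their formula vanishes for the exterior of a disc. This neutral case is the starting point of our planar construction. We add a soft attraction to the disc, so their question about hard walls alone is not settled here.

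Our construction for $d\ge3$ is related to Brownian flows with gradient increments, where the noise is multiplicative. In the isotropic case these have a positive exponent exactly when $d\ge5$ \cite{LeJan,BH}. We use anisotropy to reach $d=3$, and perturbed test functions \cite{PSV} to return to additive noise. Computing exponents from the process of directions is due to Khasminskii and Carverhill \cite{Kha,Car}, and the passage to the two-point motion follows the idea of \cite{BS}. The divergence of ensemble adjoints is well documented for deterministic chaotic models \cite{LAH,EHL,WZ}.

\section{Chaos under Detailed Balance}\label{sec:chaos}

This section states the main theorem and reduces it to a problem about periodic potentials. We write $(X^x_t,J^x_t)$ for the solution of \eqref{eq:langevin} started at $x$, with the same Brownian motion for all $x$.

\begin{assumption}
The reference potential $V_0$ satisfies the following.
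\begin{enumerate}
\item[(A1)] $V_0\in C^\infty(\R^d)$ has bounded second and third derivatives, and $\int e^{-V_0}\d x<\infty$. Its Gibbs probability measure is denoted by $\pi_0$.
\item[(A2)] There is $C_0$ such that $\operatorname{Var}_{\pi_0}(u)\le C_0\int|\nabla u|^2\d\pi_0$ for all $u\in H^1(\pi_0)$.
\end{enumerate}
\end{assumption}

Condition (A2) is used only in Section~\ref{sec:gradients}.

\begin{example}
Both conditions hold for $V_0=|x|^2/2$ and for the pseudo-Huber potential $V_0=\sqrt{1+|x|^2}$. In the second case the drifts constructed below are bounded, and our examples satisfy the hypotheses of \cite{HLY}. Both potentials are convex, so their Lagrangian adjoints obey $|Y_t|\le\|\nabla\psi\|_\infty$ on every path.
\end{example}

\begin{theorem}\label{thm:chaos}
There is a universal constant $M_2$ with the following property. Let $d\ge2$. Put $M=M_2$ if $d=2$, and let $M>0$ be arbitrary if $d\ge3$. For every $V_0$ satisfying \textup{(A1)}, every open ball $D\subset\R^d$ and every $\Lambda>0$, there is a potential $V$ with
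\begin{equation}\label{eq:class}
V-V_0\in C_c^\infty(D),\qquad \|V-V_0\|_\infty<M,
\end{equation}
for which the following hold.
\begin{enumerate}[(a)]
\item For every $x\in\R^d$ and $v\ne0$, almost surely $\liminf_{t\to\infty}t^{-1}\log|J^x_tv|>\Lambda$. In particular, $\lambda(V)>\Lambda$.
\item There is $c>0$ such that, for all $x\ne y$, almost surely
\[
\liminf_{t\to\infty}\frac1t\int_0^t\min\{1,|X^x_s-X^y_s|\}\d s\ge c .
\]
\end{enumerate}
These properties persist when a function in $C_c^\infty(D)$ of sufficiently small $C^2$ norm is added to $V$.
\end{theorem}

\paragraph{Discussion.}
The restriction $d\ge2$ is necessary, since $\lambda(V)=-\int(V')^2\d\pi$ on the line. By Fatou's lemma, (b) implies that $|X^x_t-X^y_t|$ does not tend to zero in probability, so even weak synchronization fails. On the other hand, \eqref{eq:class} gives
\begin{equation}\label{eq:comparable}
e^{-2M}\pi_0\le\pi\le e^{2M}\pi_0,
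\end{equation}
and $\pi\to\pi_0$ in total variation as $D$ shrinks, however large $\Lambda$ is.

\medskip
The pair $(X_t,v_t)$, with $v_t=J_tv$, has generator
\[
\cL_V=\Delta_x-\nabla V\cdot\nabla_x-(\nabla^2V\,v)\cdot\nabla_v .
\]
We measure the length of $v$ by a \emph{gauge}, meaning a function
\[
F(x,v)=\log|v|+f(x,v/|v|),\qquad f\in C^\infty(\R^d\times S^{d-1}).
\]

\begin{lemma}\label{lem:criterion}
Let $V$ satisfy \textup{(A1)}, and let $F$ be a gauge with $f$ compactly supported. Put $m(x)=\min_{v\ne0}\cL_VF(x,v)$ and $\bar m=\int m\d\pi$. Then $\liminf t^{-1}\log|J_t^xv|\ge\bar m$ almost surely, for every $x$ and $v\ne0$. If $\bar m>0$, then Theorem~\ref{thm:chaos}(b) holds for $V$.
\end{lemma}

\begin{proof}
It\^o's formula gives
\[
F(X_t,v_t)\ge F(x,v)+\int_0^tm(X_s)\d s+\mathcal M_t,
\]
where $\mathcal M$ is a martingale with $\langle\mathcal M\rangle_t\le Ct$, so that $\mathcal M_t/t\to0$. The function $m$ is bounded, and the ergodic theorem for positive recurrent elliptic diffusions holds from every starting point \cite[Chapter 4]{Kha}. This proves the first claim.

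The difference $Z_t=X^y_t-X^x_t$ solves $\dot Z_t=-H_tZ_t$ with $H_t=\int_0^1\nabla^2V(X^x_t+uZ_t)\d u$, so it never vanishes. By (A1), $\|H_t-\nabla^2V(X^x_t)\|\le C\min\{1,|Z_t|\}$. Since $|v|\,|\nabla_vF|$ is bounded, the same computation for $F(X^x_t,Z_t)$ yields, almost surely,
\begin{equation}\label{eq:twopoint}
\log|Z_t|\ge\bar m\,t-C\int_0^t\min\{1,|Z_s|\}\d s-o(t).
\end{equation}
Moreover, $\log|Z_t|$ is Lipschitz in $t$ with constant $\|\nabla^2V\|_\infty$. Hence, for $2R>|x-y|$,
\[
\log|Z_t|\le\log(2R)+\|\nabla^2V\|_\infty\int_0^t\big(\mathbf 1_{\{|X^x_s|>R\}}+\mathbf 1_{\{|X^y_s|>R\}}\big)\d s .
\]
Apply the ergodic theorem and let $R\to\infty$ to obtain $\limsup t^{-1}\log|Z_t|\le0$. Now \eqref{eq:twopoint} gives (b) with $c=\bar m/C$.
\end{proof}

Call a smooth periodic potential $U$ \emph{amplifying} if there are a gauge $F$, periodic in $x$ with the same periods, and a constant $\gamma>0$ such that $\cL_UF\ge\gamma$ everywhere. The main work is to show that such potentials exist.

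\begin{proposition}\label{prop:plane}
There is an amplifying potential on $\R^2$.
\end{proposition}

\begin{proposition}\label{prop:high}
For every $d\ge3$ there is a trigonometric polynomial $U$ on $\R^d$ such that $\beta U$ is amplifying for all sufficiently small $\beta>0$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
Let $M_2$ exceed the uniform norm of the potential in Proposition~\ref{prop:plane}. In every dimension $d\ge2$ we then have an amplifying $U$ with $\|U\|_\infty<M$. Let $\log|v|+f$ be its gauge. For $\chi\in C_c^\infty(D;[0,1])$ and $\eta\in(0,1)$, set
\[
V(x)=V_0(x)+\chi(x)U(x/\eta),\qquad F(x,v)=\log|v|+\chi(x)f(x/\eta,v/|v|).
\]
For a constant $u\in[0,1]$, write $\Phi_u=\cL_{uU}(\log|v|+uf)$. Then $\Phi_0=0$, $\Phi_1\ge\gamma$, and $\Phi_u\ge-C_1$ with $C_1$ depending only on $U$ and $f$. Every term of $\cL_VF$ containing a derivative of $\chi$ or $V_0$ is $\mathcal O(\eta^{-1})$, uniformly in $(x,v)$. Therefore
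\[
\cL_VF(x,v)=\eta^{-2}\Phi_{\chi(x)}(x/\eta,v)+\mathcal O(\eta^{-1}).
\]
By \eqref{eq:comparable},
\[
\bar m\ge\eta^{-2}\Big(e^{-2M}\gamma\,\pi_0(\chi=1)-e^{2M}C_1\,\pi_0(0<\chi<1)\Big)-C_\chi\eta^{-1}.
\]
Choose $\chi$ equal to one on so much of $D$ that the bracket is positive, and then $\eta$ so small that $\bar m>\Lambda$. Lemma~\ref{lem:criterion} gives (a) and (b). With $F$ fixed, $\bar m$ depends continuously on perturbations of $V$ in $C^2$ supported in $D$, which proves the last assertion.
\end{proof}

\begin{remark}
For fixed $V_0$, $D$ and $M$, the proof gives $\lambda(V)\ge c\eta^{-2}\ge c'\|\nabla^2V\|_\infty$ as $\eta\to0$. Thus the Gronwall exponent is attained up to a constant factor.
\end{remark}

\section{The Planar Construction}\label{sec:plane}

The potential for Proposition~\ref{prop:plane} consists of widely spaced, nearly hard discs, each lying in a shallow well. The idea is as follows. Contact with a hard disc stretches tangent vectors, because the boundary is curved, and also projects them onto the boundary. The two effects cancel \cite{BCJ}. We find a smooth wall and an explicit gauge that reproduce this cancellation up to a small error, and we show that a well of depth $\delta$ adds a positive term of order $\delta$.

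For a periodic $U$, let $\nu$ be an invariant measure of the process $(X_t,v_t/|v_t|)$ on the product of the torus and the sphere. Its $x$-marginal is proportional to $e^{-U}dx$. By invariance, the number
\begin{equation}\label{eq:Inu}
I(\nu)=\int\cL_UF\d\nu
\end{equation}
is the same for every periodic gauge $F$. By Lemma~\ref{lem:corrector} in the appendix, $U$ is amplifying if $I(\nu)>0$ for every invariant probability measure $\nu$. We use \eqref{eq:Inu} with two gauges: one to compute $I(\nu)$, and one to identify $\nu$ near the wall.

\subsection{An explicit gauge}

Identify $\R^2$ with $\mathbb C$, write $x=re^{is}$, and put
\[
\zeta=-e^{2is}\,\bar v/v .
\]
Then $|\zeta|=1$, and $\zeta=1$ exactly when $v$ is tangent to the circle of radius $r$. For a radial potential $U(r)$, let
\[
p=\tfrac12(U''+U'/r),\qquad q=\tfrac12(U''-U'/r).
\]
The Hessian acts by $\nabla^2U\,v=pv+qe^{2is}\bar v$. With $x$ frozen, the equation $\dot v=-\nabla^2U\,v$ gives $\dot v/v=-p+q\zeta$ and $\dot\zeta=q(1-\zeta^2)$. Also $\partial_s\zeta=2i\zeta$ and $\partial_r\zeta=0$. Hence, on functions of $(r,\zeta)$ that are holomorphic in $\zeta$,
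\begin{equation}\label{eq:radialgenerator}
\cL_U=\partial_r^2+\Big(\frac1r-U'\Big)\partial_r-\frac4{r^2}(\zeta\partial_\zeta)^2+q(1-\zeta^2)\partial_\zeta .
\end{equation}

\begin{lemma}\label{lem:identity}
Let $\omega(r)$ be smooth and real with $|\omega|<1$. For $r>0$, the function $F=\log|v|+\log|1+\omega\zeta|$ satisfies
\begin{equation}\label{eq:identity}
\cL_UF=g+\mathcal R\,\Re\frac{\zeta}{1+\omega\zeta}-\mathcal N\,\Re\frac{\zeta^2}{(1+\omega\zeta)^2},
\end{equation}
where
\[
g=-p+q\omega,\qquad
\mathcal R=\omega''+\frac{\omega'}r-\frac{4\omega}{r^2}-U'\omega'+q(1-\omega^2),\qquad
\mathcal N=(\omega')^2-\frac{4\omega^2}{r^2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:radialgenerator},
\[
\cL_U\log(1+\omega\zeta)=\frac{\zeta\,(\omega''+\omega'/r-U'\omega'-4\omega/r^2)+q\omega(1-\zeta^2)}{1+\omega\zeta}-\frac{\mathcal N\zeta^2}{(1+\omega\zeta)^2}.
\]
Add $-p+q\zeta$, whose real part is $\cL_U\log|v|$, and use
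\[
\zeta+\frac{\omega(1-\zeta^2)}{1+\omega\zeta}=\omega+\frac{(1-\omega^2)\zeta}{1+\omega\zeta}.
\]
Taking real parts gives \eqref{eq:identity}.
\end{proof}

Where $\mathcal R=\mathcal N=0$, the drift of $F$ does not depend on the direction of $v$. We now solve these two equations. For $\eps\in(0,\frac12)$, put $\alpha=1-\eps$ and $K=8/(1+\alpha)^2$, and define
\[
\omega_-=\alpha r^2,\qquad \omega_+=\frac\alpha{r^2},\qquad
U_-(r)=K\log\frac{1-\alpha r^2}{\eps}-\frac{K\alpha}2(1-r^2)\quad(0\le r\le1).
\]
Then $U_-(1)=0$ and
\begin{equation}\label{eq:Uminus}
U_-'=-K\alpha r\,\frac{1+\omega_-}{1-\omega_-},\qquad U_-'(1)=-\frac{8\alpha}{1-\alpha^2}.
\end{equation}
For $U_-$ we have $q=\frac r2(U_-'/r)'=-K\alpha r\,\omega_-'/(1-\omega_-)^2$, so $q(1-\omega_-^2)=U_-'\omega_-'$. Thus $\mathcal R=\mathcal N=0$ for the pair $(U_-,\omega_-)$. The same holds for $\omega_+$ with a constant potential.

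We glue these two solutions at $r=1$ and add the well. Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Let $\chi_\sigma(r)=\chi((r-1)/\sigma)$, and let $\varphi(r)=1-\chi(r-3)$, which rises from $0$ to $1$ on $[2,3]$. For small $\delta>0$, put $R=1/\delta$ and
\begin{equation}\label{eq:construction}
U=\chi_\sigma U_-+\delta\varphi,\qquad
\omega=\big(\chi_\sigma\omega_-+(1-\chi_\sigma)\omega_+\big)\,\chi(r/R-2),
\end{equation}
with $\chi_\sigma U_-=0$ for $r\ge1$. The parameters $\eps\le\delta$ and $\sigma\le\eps^2$ are chosen below, in this order, as functions of $\delta$. For small $\sigma$ we have $0\le\omega\le1-\eps/2$. Near the origin $U$ is a smooth function of $r^2$ and $\omega\zeta=-\alpha x^2\bar v/v$. For $r\ge2R$, $U$ is constant and $\omega=0$. Hence $U$ is a smooth potential, and $F=\log|v|+\log|1+\omega\zeta|$ is a gauge, on the torus obtained from $[-3R,3R]^2$.

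For each $\delta$, let $\nu$ be \emph{any} invariant measure, normalized to have $x$-marginal $(2\pi)^{-1}e^{-U}dx$. The radius then has density $re^{-U(r)}$ on $(0,3R)$. Let $M_k(r)$ be the conditional mean of $\zeta^k$ given $|x|=r$ under $\nu$.

\begin{lemma}\label{lem:expansion}
The parameters $\eps$ and $\sigma$ can be chosen so that, uniformly in $\nu$,
\begin{equation}\label{eq:expansion}
I(\nu)=\delta\int_2^3\Big[\frac{2\omega_+\varphi'}r+\frac r2\Big(\frac{\varphi'}r\Big)'(1-\omega_+^2)\Big]\Re\sum_{k\ge1}(-\omega_+)^{k-1}M_k\;r\d r+\mathcal O(\delta^2).
\end{equation}
In particular, $I(\nu)=\mathcal O(\delta)$.
\end{lemma}

\begin{proof}
We integrate \eqref{eq:identity} against $\nu$. The symbol $\mathcal O_\eps$ allows constants depending on $\eps$.

\emph{The gluing layer.} On $[1-\sigma,1]$, the derivatives $U'$ and $\omega'$ are $\mathcal O_\eps(1)$, and $\omega=\alpha+\mathcal O(\sigma)$. Let $k_\sigma=((r-1)\chi_\sigma)''=\mathcal O(1/\sigma)$. The functions $U_-$ and $\omega_--\omega_+$ vanish at $r=1$, with slopes $U_-'(1)$ and $4\alpha$. Hence
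\[
U''=U_-'(1)k_\sigma+\mathcal O_\eps(1),\qquad \omega''=4\alpha k_\sigma+\mathcal O(1).
\]
It follows that
\[
\mathcal R=\Big(4\alpha+\tfrac12U_-'(1)(1-\alpha^2)\Big)k_\sigma+\mathcal O_\eps(1)=\mathcal O_\eps(1),
\]
because the bracket vanishes by \eqref{eq:Uminus}. This is the reason for the value of $K$. Since $|1+\omega\zeta|\ge\eps/2$, the last two terms of \eqref{eq:identity} contribute $\mathcal O_\eps(\sigma)$ on this layer.

\emph{The term $g$.} We have $g=-\frac{1-\omega}2U''-\frac{1+\omega}{2r}U'$. An integration by parts gives
\[
\int g\d\nu=-\int_0^3\Big[\frac{1-\omega}2(U')^2+\Big(\frac\omega r+\frac{\omega'}2\Big)U'\Big]e^{-U}r\d r .
\]
On $[1,3]$ we have $\omega/r+\omega'/2=0$ and $U'=\delta\varphi'$, so this range contributes $\mathcal O(\delta^2)$. By \eqref{eq:Uminus}, the range $[0,1]$ contributes $I_\eps+\mathcal O_\eps(\sigma)$, where
\[
I_\eps=\int_0^1\omega_-\Big(2-\frac K2(1+\omega_-)\Big)\,\big(e^{-U_-}\big)'\d r .
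\]
The positive measure $(e^{-U_-})'\,dr$ has mass at most one. Its mass on $[0,r_0]$ tends to zero as $\eps\to0$, for each $r_0<1$. The remaining factor converges uniformly to $r^2(1-r^2)$, which vanishes at $r=1$. Thus $I_\eps\to0$. Choose $\eps\le\delta$ with $|I_\eps|\le\delta^2$, and then $\sigma\le\eps^2$ so that all terms $\mathcal O_\eps(\sigma)$ are at most $\delta^2$.

\emph{The remaining terms.} Outside the gluing layer, $\mathcal R$ and $\mathcal N$ vanish except on $[2,3]$ and $[R,2R]$. On $[R,2R]$ they are $\mathcal O(R^{-4})$ and contribute $\mathcal O(R^{-2})=\mathcal O(\delta^2)$. On $[2,3]$ we have $\mathcal N=0$, and $\mathcal R$ is $\delta$ times the square bracket in \eqref{eq:expansion}. There $e^{-U}=1+\mathcal O(\delta)$ and $\omega_+\le\frac14$. Expanding $\zeta/(1+\omega_+\zeta)$ in a geometric series finishes the proof.
\end{proof}

It remains to find the moments $M_k$. The next lemma says that in the limit $v$ is tangent at the wall, and its law elsewhere is the harmonic extension.

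\begin{lemma}\label{lem:moments}
For every $k\ge1$ and every choice of the invariant measures, $M_k(r)\to r^{-2k}$ as $\delta\to0$, locally uniformly on $[1,\infty)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:plane}]
By Lemma~\ref{lem:moments}, the series in \eqref{eq:expansion} converges uniformly on $[2,3]$ to $r^2/(r^4+1)$. Therefore
\begin{align*}
\lim_{\delta\to0}\frac{I(\nu)}\delta
&=\int_2^3\Big[\frac{2\varphi'}{r^4+1}+\frac12\Big(\frac{\varphi'}r\Big)'\,\frac{r^4-1}{r^4+1}\Big]\d r\\
&=\int_2^3\varphi'\Big[\frac2{r^4+1}-\frac{4r^2}{(r^4+1)^2}\Big]\d r
=\int_2^3\varphi'(r)\,\frac{2(r^2-1)^2}{(r^4+1)^2}\d r>0 .
\end{align*}
This holds for every choice of invariant measures. Hence, for sufficiently small $\delta$, all of them satisfy $I(\nu)>0$. Lemma~\ref{lem:corrector} shows that $U$ is amplifying.
\end{proof}

\subsection{Alignment at the wall}

We now prove Lemma~\ref{lem:moments}, using the elementary bounds on $U$ collected in Lemma~\ref{lem:wall}. Constants $c,C$ without subscripts are universal in this subsection.

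\begin{proof}[Proof of Lemma~\ref{lem:moments}]
\emph{Step 1: reduction to the wall.} By invariance, $\int\cL_U(u(r)\zeta^k)\d\nu=0$ for $u\in C_c^\infty(0,3R)$. By \eqref{eq:radialgenerator}, this means that
\begin{equation}\label{eq:momentODE}
\big(re^{-U}M_k'\big)'=re^{-U}\Big[\frac{4k^2}{r^2}M_k-kq\,(M_{k-1}-M_{k+1})\Big]
\end{equation}
in distributions. Since $|M_k|\le1$, each $M_k$ has a $C^1$ version, which we use. On $[1,3R)$ the functions $U,U',q$ are $\mathcal O(\delta)$. Thus $M_k$ is bounded in $W^{2,\infty}(1,r_1)$ for every $r_1$, and each subsequential limit is a bounded solution of $y''+y'/r=4k^2y/r^2$ on $[1,\infty)$. Such a solution is a multiple of $r^{-2k}$, so it suffices to show $M_k(1)\to1$.

As $|1-\zeta^k|\le k|1-\zeta|$, we have $|1-M_k|^2\le2k^2(1-\Re M_1)$. Hence it is enough to treat $\Re M_1(1)$. Integrating \eqref{eq:momentODE} inward from $r=1$ and using Lemma~\ref{lem:wall}(a),(b) gives $|M_1'|\le C/\eps$ on $[1-\eps,1]$. Since $1-\Re M_1\ge0$, the claim therefore follows from
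\begin{equation}\label{eq:average}
\frac1\eps\int_{1-\eps}^1(1-\Re M_1)\d r\longrightarrow0 .
\end{equation}

Let $v_{\mathrm n}$ and $v_{\mathrm t}$ be the radial and tangential components of $v$, so that $1-\Re\zeta=2v_{\mathrm n}^2/|v|^2$. For $\tau>0$, set
\[
E_\tau=\big\{1-\eps\le r\le1-\sigma,\ |v_{\mathrm n}|\ge\tau|v_{\mathrm t}|\big\}.
\]
The left side of \eqref{eq:average} is at most $2\tau^2+2\sigma/\eps+C\nu(E_\tau)/\eps$. It remains to prove that $\nu(E_\tau)/\eps\to0$ for each fixed $\tau$.

\emph{Step 2: a second gauge.} Fix $\kappa\in(0,1)$ and a number $A$ larger than the constant $C$ of Lemma~\ref{lem:wall}. Choose a smooth function $\Theta$ on $\R$ that vanishes near $-\infty$ and satisfies
\[
0\le\Theta''\le\kappa,\qquad \Theta'=1\ \text{ on }[\log\tau,\infty).
\]
In particular $0\le\Theta'\le1$. Choose a smooth nondecreasing $b$ on $[0,\infty)$ with $b(u)=u$ for $u\le A$, with $b$ constant for $u\ge A+1$, and with $|b'|,|b''|\le2$. Define
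\[
\Psi=\log|v_{\mathrm t}|+\Theta\big(b(U(r))+\log|v_{\mathrm n}/v_{\mathrm t}|\big).
\]
This function is smooth across $v_{\mathrm n}=0$, where $\Theta$ vanishes, and across $v_{\mathrm t}=0$, where the two logarithms of $|v_{\mathrm t}|$ cancel. Thus $\Psi=\log|v|+H(b(U),\zeta)$, where $H$ is a smooth function on a compact set and does not depend on $\delta$. Multiply $H$ by a fixed radial cutoff that equals one on $[\frac12,\frac32]$ and is supported in $(\frac14,2)$. This gives a periodic gauge $\widetilde\Psi$.

The tangent dynamics with $x$ frozen are $\dot v_{\mathrm n}=-U''v_{\mathrm n}$ and $\dot v_{\mathrm t}=-(U'/r)v_{\mathrm t}$. Hence, for $\frac12\le r\le1$,
\begin{equation}\label{eq:secondgauge}
\cL_U\widetilde\Psi=\Theta''\,(b'U')^2+\Theta'\big[(b''-b')(U')^2+(b'-1)U''\big]+\mathcal O_{A,\kappa,\tau}(1+|U'|).
\end{equation}
The remainder contains $r^{-1}\partial_r\Psi$, $r^{-2}\partial_s^2\Psi$ and the terms with $U'/r$. For $r\le\frac12$ and $1\le r\le3$ we have $\cL_U\widetilde\Psi=\mathcal O_{A,\kappa,\tau}(1)$, and for $r\ge3$ it vanishes.

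Where $U\le A$, the explicit terms in \eqref{eq:secondgauge} equal $(\Theta''-\Theta')(U')^2$. On $E_\tau$ we have $U\le A$, $\Theta'=1$ and $|U'|\ge c/\eps$. The set $\{U>A\}$ avoids the gluing layer, so there the explicit terms are at most $C(U')^2$, by Lemma~\ref{lem:wall}(b). We integrate against $\nu$ and use $|U'|\le C/\eps$ with Lemma~\ref{lem:wall}(c):
\[
I(\nu)=\int\cL_U\widetilde\Psi\d\nu\le-\frac{c}{\eps^2}\,\nu(E_\tau)+\frac C\eps\big(\kappa+e^{-A}\big)+C_{A,\kappa,\tau}.
\]
By Lemma~\ref{lem:expansion}, the left side is bounded. Multiplying by $\eps$ gives
\[
\limsup_{\delta\to0}\nu(E_\tau)/\eps\le C(\kappa+e^{-A}).
\]
Let $\kappa\to0$ and $A\to\infty$.
\end{proof}

\section{Small Potentials in Higher Dimensions}\label{sec:high}

For $d\ge3$ no wall is needed. On average, a weak plane wave with unit normal $e$ acts on the tangent vector through the operator $(e\cdot v)^2\partial_e^2$, where $\partial_e=e\cdot\nabla_v$. If $e$ is uniformly distributed, the resulting drift of $\log|v|$ is $(d-4)/(d(d+2))$, in agreement with \cite{LeJan,BH}. Nearly parallel waves do better.

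\begin{lemma}\label{lem:anisotropic}
Let $n=d-1\ge2$, let $\xi$ be a standard Gaussian vector in $\R^n$, and let $k=(1,\sqrt c\,\xi)$. Put $\mathcal A=\E[(k\cdot v)^2\partial_k^2]$. For sufficiently small $c>0$, there is a gauge $F_0$, independent of $x$, such that $\mathcal AF_0$ is a positive constant.
\end{lemma}

\begin{proof}
On functions of $\theta=v/|v|$, the operator $\mathcal A$ is a diffusion generator on the sphere with smooth coefficients. It is elliptic because $\E[(k\cdot\theta)^2(k\cdot w)^2]>0$ for $w\ne0$. It therefore has a unique invariant probability measure, with a smooth density. Let $\gamma$ be the mean of $\mathcal A\log|v|$ under this measure. The Fredholm alternative gives a smooth $f_0$ with $\mathcal A(\log|v|+f_0(\theta))=\gamma$. We must show $\gamma>0$.

Write $v=(z,y)\in\R\times\R^n$, $r=|y|$ and $s=z/r$. On functions of $(z,r)$,
\[
\mathcal A=(z^2+cr^2)\partial_z^2+4czr\,\partial_z\partial_r+c(z^2+3cr^2)\partial_r^2+c(n-1)\frac{z^2+cr^2}r\,\partial_r .
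\]
Consequently $\mathcal A(\log r+G(s))=PG''+QG'+H$, where
\begin{align*}
P&=c+(1-4c+3c^2)s^2+cs^4,\\
Q&=cs\big[(3-n)s^2-4+(7-n)c\big],\\
H&=c(n-2)s^2+c^2(n-4).
\end{align*}
The invariant density $\varrho$ of $s$ solves $(P\varrho)''=(Q\varrho)'$ and is even by symmetry. Hence $(P\varrho)'=Q\varrho$, that is,
\[
\varrho=\frac{E}{ZP},\qquad E(s)=\exp\int_0^s\frac QP,\qquad Z=\int_\R\frac EP\d s .
\]
Take $G=\frac12\log(1+s^2)$, so that $\log r+G=\log|v|$. Since $(PG''+QG')\varrho=(P\varrho\,G')'$,
\begin{equation}\label{eq:gamma}
\gamma=\frac2Z\lim_{s\to\infty}\frac{E(s)}s+\int_\R H\varrho\d s .
\end{equation}

As $c\to0$, we have, uniformly in $s$,
\[
P=(1+\mathcal O(c))(c+s^2)(1+cs^2),\qquad
\Big|\frac QP-\frac{(3-n)cs}{1+cs^2}\Big|\le C_n\frac{c|s|}P .
\]
The last bound has integral $\mathcal O(c\log(1/c))$. Thus $E=(1+o(1))(1+cs^2)^{(3-n)/2}$ uniformly in $s$, and $Z=(1+o(1))\pi/\sqrt c$. If $n=2$, then $H=-2c^2$, and \eqref{eq:gamma} gives $\gamma/c\to2/\pi$. If $n\ge3$, the first term in \eqref{eq:gamma} vanishes, and
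\[
\frac\gamma c\longrightarrow\frac{n-2}\pi\int_\R(1+t^2)^{(1-n)/2}\d t>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:high}]
The operator $\mathcal A$ is the integral of $(e\cdot v)^2\partial_e^2$ against a finite positive measure on unit vectors $e$. The function $(e\cdot v)^2\partial_e^2F_0(v)$ is uniformly continuous for $|e|=|v|=1$, and rational directions are dense. Approximating the measure, we find finitely many pairwise nonparallel $k_j\in\mathbb Z^d\setminus\{0\}$ and real numbers $u_j$ such that, with $e_j=k_j/|k_j|$,
\begin{equation}\label{eq:finitewaves}
\frac12\sum_ju_j^2|k_j|^2(e_j\cdot v)^2\partial_{e_j}^2F_0\ge\frac\gamma2 .
\end{equation}
Let $U=\sum_ju_j\cos(k_j\cdot x)$ and $D_j=(e_j\cdot v)\partial_{e_j}$. Then $\cL_{\beta U}=\Delta_x+\beta\mathcal B$, where
\[
\mathcal B=\sum_ju_j\big[\sin(k_j\cdot x)\,k_j\cdot\nabla_x+|k_j|^2\cos(k_j\cdot x)D_j\big].
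\]
The function $F_1=\sum_ju_j\cos(k_j\cdot x)D_jF_0$ solves $\Delta_xF_1=-\mathcal BF_0$. Averaging in $x$ over the torus gives
\[
\overline{\mathcal BF_1}=\frac12\sum_ju_j^2|k_j|^2(D_j^2-D_j)F_0 .
\]
This is the left side of \eqref{eq:finitewaves}, since $D_j^2-D_j=(e_j\cdot v)^2\partial_{e_j}^2$. Let $F_2$ be the mean-zero periodic solution of $\Delta_xF_2=\overline{\mathcal BF_1}-\mathcal BF_1$. Both $F_1$ and $F_2$ are smooth and homogeneous of degree zero in $v$. Hence $F=F_0+\beta F_1+\beta^2F_2$ is a periodic gauge, and for small $\beta$,
\[
\cL_{\beta U}F=\beta^2\,\overline{\mathcal BF_1}+\beta^3\mathcal BF_2\ge\beta^2\gamma/4 .\qedhere
\]
\end{proof}

\section{Eulerian and Lagrangian Gradients}\label{sec:gradients}

We return to the estimators \eqref{eq:estimators}, with $a=-\nabla V$ and $\rho_0=\pi_0$. As in the continuous-time analysis of \cite{HLY}, the Eulerian estimator uses the exact solution of \eqref{eq:mu}. For a linear objective both estimators are unbiased. Let $\mu^0$ denote the solution of \eqref{eq:mu} for the drift $-\nabla V_0$.

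\subsection{Main Theorem}

\begin{theorem}\label{thm:gradients}
Let $d\ge2$, assume \textup{(A1)} and \textup{(A2)}, and let $M$, $D$ and $\Lambda$ be as in Theorem~\ref{thm:chaos}. The potential $V$ in that theorem can be chosen so that the following hold for every nonconstant $\psi\in C_b^\infty(\R^d)$, every nonzero $\phi\in C_c^1(\R^d;\R^d)$, and all $T>0$ and $N\ge1$.
\begin{enumerate}[(a)]
\item The Eulerian error satisfies
\[
\big(\E|\langle\GE-\G,\phi\rangle|^2\big)^{1/2}\le e^{3M}C_0\,\|\nabla\psi\|_\infty\|\phi\|_\infty\,N^{-1/2}.
\]
\item There is a number $\eps_D$, depending only on $V_0,\psi,M,D$ and tending to zero with the radius of $D$, such that
\[
\int_0^T\|\nabla\mu_t-\nabla\mu^0_t\|_{L^2(\pi_0)}^2\d t\le\eps_D .
\]
\item There is a constant $C$, independent of $N$ and $T$, such that
\[
\P\Big(|\langle\GL-\G,\phi\rangle|\le e^{\Lambda T}N^{-1/2}\Big)\le C\big(N^{-1/2}+e^{-T}\big).
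\]
\end{enumerate}
\end{theorem}

To choose $V$, apply Theorem~\ref{thm:chaos} with $\Lambda+2$ in place of $\Lambda$. Then make a $C^2$-small perturbation near two points of $D$, so that the Hessian at the first has simple spectrum and the Hessian at the second has no zero entry in the eigenbasis of the first. As a result,
\begin{equation}\label{eq:irreducible}
\text{no subspace other than $\{0\}$ and $\R^d$ is invariant under all the matrices }\nabla^2V(y).
\end{equation}

\begin{proof}[Proof of (a) and (b)]
Let $u_t=\mu_{T-t}$, the image of $\psi$ under the Markov semigroup of $X$. By the bounded perturbation principle \cite{HS}, $\pi$ has Poincar\'e constant at most $C_\pi=e^{2M}C_0$. The semigroup is self-adjoint in $L^2(\pi)$, so the spectral theorem gives
\[
\|\nabla u_t\|_{L^2(\pi)}\le e^{-t/C_\pi}\|\nabla\psi\|_{L^2(\pi)} .
\]
By \eqref{eq:comparable}, $\rho_t\le e^{2M}\pi$ for all $t$. Minkowski's inequality bounds the $L^2$ norm of each summand of $\langle\GE,\phi\rangle$ by $e^MC_\pi\|\nabla\psi\|_\infty\|\phi\|_\infty$. The summands are independent with mean $\langle\G,\phi\rangle$, which proves (a).

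Let $u^0_t=\mu^0_{T-t}$, $w=u-u^0$ and $\vartheta=e^{V_0-V}$. Subtract the weak forms of the two equations and test with $w$:
\[
\frac12\frac{d}{dt}\int\vartheta w^2\d\pi_0+\int\vartheta|\nabla w|^2\d\pi_0=\int(1-\vartheta)\big(w\,\partial_tu^0+\nabla w\cdot\nabla u^0\big)\d\pi_0 .
\]
Here $w_0=0$, $e^{-M}\le\vartheta\le e^M$, and $\vartheta=1$ outside $D$. With norms in $L^2(\pi_0)$, Young's inequality gives
\[
\sup_t\|w_t\|^2+\int_0^\infty\|\nabla w_t\|^2\d t\le C_M\Big(\int_0^\infty\|\mathbf 1_D\partial_tu^0_t\|\d t\Big)^2+C_M\int_0^\infty\|\mathbf 1_D\nabla u_t^0\|^2\d t .
\]
Condition (A2) implies that $\pi_0$ has all moments, so $\Delta\psi-\nabla V_0\cdot\nabla\psi\in L^2(\pi_0)$. It also implies that $\|\partial_tu_t^0\|$ and $\|\nabla u_t^0\|$ decay exponentially. By dominated convergence, the right side tends to zero as $\pi_0(D)\to0$.
\end{proof}

\subsection{The Lagrangian lower bound}

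We must rule out cancellation, both along one trajectory and between particles. For a real random variable $Z$, let
\[
\mathcal Q(Z;\ell)=\sup_{z\in\R}\P(z\le Z\le z+\ell).
\]
The Kolmogorov--Rogozin inequality \cite[Chapter III]{Petrov} states that a sum $S_N$ of $N$ independent copies of $Z$ satisfies
\begin{equation}\label{eq:KR}
\mathcal Q(S_N;\ell)\le C\big(N(1-\mathcal Q(Z;\ell))\big)^{-1/2},
\end{equation}
with a universal constant $C$.

\begin{lemma}\label{lem:nondegenerate}
Let $\Xi(x,\theta)=\int_0^1J^x_t\theta\cdot\phi(X^x_t)\d t$. For every $R$ there are $\ell,c>0$ such that $\mathcal Q(\Xi(x,\theta);\ell)\le1-c$ whenever $|x|\le R$ and $|\theta|=1$.
\end{lemma}

\begin{proof}
The law of $\Xi(x,\theta)$ depends continuously on $(x,\theta)$. If the claim failed, compactness would give a pair for which $\Xi(x,\theta)$ is almost surely constant. Now $\Xi$ is a continuous functional of the path $X^x$, through the linear equation for $J$. The law of $X^x$ has full support among continuous paths starting at $x$. So the functional is constant on all these paths and, by bounded almost everywhere approximation, on all piecewise constant paths. A path that stays outside $\operatorname{supp}\phi$ shows that the constant is zero.

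Consider the path that rests at $y_1,\dots,y_j,y$ for short times $t_1,\dots,t_j,t$, and then stays outside $\operatorname{supp}\phi$. Differentiate in $t$ at zero, and then in each $t_i$ at zero, to obtain
\[
\phi(y)\cdot\nabla^2V(y_j)\cdots\nabla^2V(y_1)\theta=0\qquad(j\ge0).
\]
The vectors $\nabla^2V(y_j)\cdots\nabla^2V(y_1)\theta$ span $\R^d$ by \eqref{eq:irreducible}. Hence $\phi=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gradients}(c)]
Let $Z_T=\int_0^TY_t\cdot\phi(X_t)\d t$, and suppose first that $X_0\sim\pi$. By detailed balance, $(X_{T-t})_{t\le T}$ has the same law as $(X_t)_{t\le T}$. Since the Hessian is symmetric, reversing time in \eqref{eq:Y} shows that $Z_T$ has the same law as
\[
\widetilde Z_T=\int_0^Tv_t\cdot\phi(X_t)\d t,\qquad v_t=J_t\nabla\psi(X_0).
\]
Let $p_0=\pi(\nabla\psi\ne0)>0$. Choose $R$ with $\pi(|x|>R)<p_0/4$, and take $\ell,c$ from Lemma~\ref{lem:nondegenerate}. Put $\ell_T=e^{(\Lambda+1)T}$. By Theorem~\ref{thm:chaos}(a), which holds with $\Lambda+2$, the event
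\[
\{|X_{T-1}|\le R,\ \ell\,|v_{T-1}|\ge\ell_T\}
\]
has probability at least $p_0/2$ for large $T$. On this event, conditionally on the past at time $T-1$, the increment $\widetilde Z_T-\widetilde Z_{T-1}$ is distributed as $|v_{T-1}|\,\Xi(x,\theta)$ with $x=X_{T-1}$ and $\theta=v_{T-1}/|v_{T-1}|$. Hence
\[
1-\mathcal Q(Z_T;\ell_T)\ge cp_0/2 .
\]
Since $\pi_0\ge e^{-2M}\pi$, the same bound holds for $X_0\sim\pi_0$ with an extra factor $e^{-2M}$.

By \eqref{eq:KR}, the sum $S_N=N\langle\GL,\phi\rangle$ satisfies $\mathcal Q(S_N;\ell_T)\le CN^{-1/2}$. The event in (c) places $S_N$ in a fixed interval of length $2\sqrt Ne^{\Lambda T}$. This is covered by at most $1+2\sqrt Ne^{-T}$ intervals of length $\ell_T$, which proves (c) for large $T$. The remaining $T$ are covered by enlarging $C$.
\end{proof}

\section{Conclusion}

For smooth confining potentials and isotropic additive noise, detailed balance forces a negative Lyapunov exponent only in dimension one. In every higher dimension, a localized perturbation can make the exponent as large as we wish while barely changing the Gibbs measure. In the setting of Theorem~\ref{thm:gradients}, the Eulerian adjoint barely changes either. The identity $\E(Y_t\mid X_t)=\nabla\mu_t(X_t)$ then rests on a cancellation among exponentially large terms, and the two gradients of \cite{HLY} have very different sampling errors at long horizons.

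We do not know whether the planar constant $M_2$ can be made arbitrarily small. Our planar construction needs a high wall, and the mechanism of Section~\ref{sec:high} uses two transverse directions. We also have not optimized $M_2$ or the size of the exponent produced by a single obstacle.

\appendix
\section{A-priori estimates}

\begin{lemma}\label{lem:corrector}
Let $U$ be smooth and periodic. If $I(\nu)>0$ for every invariant probability measure $\nu$ of $(X_t,v_t/|v_t|)$, then $U$ is amplifying.
\end{lemma}

\begin{proof}
The process solves an SDE with smooth coefficients on a compact manifold, so its semigroup $\mathcal P_t$ preserves smooth functions \cite{Kunita}. Put $h=\cL_U\log|v|$ and $h_t=t^{-1}\int_0^t\mathcal P_sh\d s$. We claim that $\min h_t>0$ for some $t$. Otherwise there are $t_n\to\infty$ and starting points whose mean occupation measures on $[0,t_n]$ give $h$ a nonpositive integral. A weak limit of these measures is invariant and has $I(\nu)\le0$, contrary to the hypothesis.

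For such a $t$, the smooth function $f=\int_0^t(1-s/t)\mathcal P_sh\d s$ satisfies $\cL_Uf=h_t-h$. Therefore $\cL_U(\log|v|+f)=h_t\ge\min h_t>0$.
\end{proof}

\begin{lemma}\label{lem:wall}
Let $U$ be given by \eqref{eq:construction}, with $\eps\le\delta\le\frac14$ and $\sigma\le\eps^2$. There are universal constants $c,C>0$ such that the following hold.
\begin{enumerate}[(a)]
\item $U\ge0$ everywhere, $U\le C$ on $[1-\eps,1]$, and $\int_{1-\eps}^1|U''|\d r\le C/\eps$. Moreover $|U'|\ge c/\eps$ on $[1-\eps,1-\sigma]$.
\item $|U'|\le C/\eps$ on $[0,1]$, and $|U''|\le C(U')^2$ on $[\frac12,1-\sigma]$. For $r\le\frac12$ and for $r\ge1$, both $|\nabla U|$ and $\|\nabla^2U\|$ are at most $C$.
\item $\int_0^1|U'|e^{-U}\d r\le C$, and $\int_0^1\mathbf 1_{\{U>A\}}|U'|e^{-U}\d r\le e^{-A}$ for $A>C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y=1-\alpha r^2$. Then $y\ge\eps$ on $[0,1]$, $y\le3\eps$ on $[1-\eps,1]$, and $y\ge\frac34$ on $[0,\frac12]$. Also $2\le K\le4$. By \eqref{eq:Uminus}, $U_-$ decreases to $U_-(1)=0$, and
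\[
cr/y\le-U_-'\le Cr/y,\qquad |U_-''|\le C/y^2 .
\]
On the gluing layer $[1-\sigma,1]$, it follows that $0\le U\le C\sigma/\eps$, $|U'|\le C/\eps$ and $|U''|\le C/(\eps\sigma)$. Together with $U=\delta\varphi$ for $r\ge1$, this gives (a) and (b). On $[0,1-\sigma]$ the potential is decreasing, so $|U'|e^{-U}=(e^{-U})'$. The gluing layer adds at most $C\sigma/\eps$ to the first integral in (c) and nothing to the second.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BH} P.~Baxendale and T.~E.~Harris. Isotropic stochastic flows. \emph{Ann. Probab.}, 14:1155--1179, 1986.

\bibitem{BS} P.~H.~Baxendale and D.~W.~Stroock. Large deviations and stochastic flows of diffeomorphisms. \emph{Probab. Theory Related Fields}, 80:169--215, 1988.

\bibitem{BBP} J.~Bedrossian, A.~Blumenthal, and S.~Punshon-Smith. A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations. \emph{Invent. Math.}, 227:429--516, 2022.

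\bibitem{BCJ} K.~Burdzy, Z.-Q.~Chen, and P.~Jones. Synchronous couplings of reflected Brownian motions in smooth domains. \emph{Illinois J. Math.}, 50:189--268, 2006.

\bibitem{BCP} K.~Burdzy, Z.-Q.~Chen, and S.~Pal. Brownian earthworm. \emph{Ann. Probab.}, 41:4002--4049, 2013.

\bibitem{Car} A.~Carverhill. A formula for the Lyapunov numbers of a stochastic flow. Application to a perturbation theorem. \emph{Stochastics}, 14:209--226, 1985.

\bibitem{CE} D.~Chemnitz and M.~Engel. Positive Lyapunov exponent in the Hopf normal form with additive noise. \emph{Comm. Math. Phys.}, 402:1807--1843, 2023.

\bibitem{CF} H.~Crauel and F.~Flandoli. Additive noise destroys a pitchfork bifurcation. \emph{J. Dynam. Differential Equations}, 10:259--274, 1998.

\bibitem{EHL} G.~L.~Eyink, T.~W.~N.~Haine, and D.~J.~Lea. Ruelle's linear response formula, ensemble adjoint schemes and L\'evy flights. \emph{Nonlinearity}, 17:1867--1889, 2004.

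\bibitem{FGS} F.~Flandoli, B.~Gess, and M.~Scheutzow. Synchronization by noise. \emph{Probab. Theory Related Fields}, 168:511--556, 2017.

\bibitem{HLY} K.~Hellmuth, Q.~Li, and Y.~Yang. Two adjoint perspectives on Fokker--Planck optimization: A microscopic-macroscopic correspondence. arXiv:2609.02072, 2026.

\bibitem{HS} R.~Holley and D.~Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 46:1159--1194, 1987.

\bibitem{Kha} R.~Khasminskii. \emph{Stochastic Stability of Differential Equations}. Springer, second edition, 2012.

\bibitem{Kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.

\bibitem{LeJan} Y.~Le~Jan. On isotropic Brownian motions. \emph{Z. Wahrsch. Verw. Gebiete}, 70:609--620, 1985.

\bibitem{LAH} D.~J.~Lea, M.~R.~Allen, and T.~W.~N.~Haine. Sensitivity analysis of the climate of a chaotic system. \emph{Tellus A}, 52:523--532, 2000.

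\bibitem{PSV} G.~C.~Papanicolaou, D.~Stroock, and S.~R.~S.~Varadhan. Martingale approach to some limit theorems. In \emph{Papers from the Duke Turbulence Conference}. Duke University, 1977.

\bibitem{Petrov} V.~V.~Petrov. \emph{Sums of Independent Random Variables}. Springer, 1975.

\bibitem{Tearne} O.~M.~Tearne. Collapse of attractors for ODEs under small random perturbations. \emph{Probab. Theory Related Fields}, 141:1--18, 2008.

\bibitem{Vor} I.~Vorkastner. Noise dependent synchronization of a degenerate SDE. \emph{Stoch. Dyn.}, 18:1850007, 2018.

\bibitem{WZ} Q.~Wang and T.~A.~Zaki. Mitigating adjoint chaos in wall turbulence. arXiv:2606.25399, 2026.

\end{thebibliography}

\end{document}
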